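# A Sharp Threshold for Entropy Reduction by Run Merging in the Deletion Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary string $x$ of length $m$, obtained from a uniformly random input by $k$ random deletions, induces a posterior distribution on its supersequences. Atashpendar et al. showed that for $k\le2$ the entropy of this posterior drops whenever the first two runs of $x$ are merged. We determine how far this property extends. There is an explicit constant $c\approx0.85$ such that the following holds for every $\varepsilon>0$ and all sufficiently large $m$. If $1\le k\le(1-\varepsilon)c\ln^2m$, the merge lowers the entropy of every non-constant string. If $k\ge(1+\varepsilon)c\ln^2m$, it raises the entropy of the string with a single 1 at its centre, and so does the only other merge available for that string. For $k=\Theta(m)$ the increase is $\frac12\ln m+O(1)$ nats, the largest possible up to the additive constant. We also show that merging two interior runs of a long string can raise the entropy for every fixed $k\ge3$.

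## I. Introduction

Suppose that an eavesdropper sees some bits of a random key in their original order, without learning their positions. This situation arises in a variant of error estimation for quantum key distribution [1]. Atashpendar, Roscoe and Ryan [2] asked how the resulting leakage depends on the bits that are seen.

Formally, a uniform string of length $n=m+k$ loses $k$ randomly chosen bits, leaving a subsequence $x$ of length $m$. The posterior probability of an input $y$ is proportional to the number $\omega_x(y)$ of embeddings of $x$ in $y$. We write $H_n(x)$ for the Shannon entropy of this posterior. It was conjectured in [2] that the constant strings minimize $H_n$.

Atashpendar, Beunardeau, Connolly, Géraud, Mestel, Roscoe and Ryan [3] settled the cases $k=1,2$ by way of a stronger statement. Let $g$ be the transformation that complements the first run of a string and so merges it with the second. Their key lemmas say that

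$$H_n(g(x))<H_n(x)\quad\text{for every non-constant }x\in\{0,1\}^m. \tag{1}$$

They remark that the technique could be applied to more deletions, at the price of a rapidly growing case analysis. We show that (1) remains true for an unbounded number of deletions, that it then becomes false, and that the transition is sharp.

### A. Results and Contributions

Let $\varphi$ be the standard normal density, and put

$$\gamma=\iint_{\mathbb R^2}\varphi(u)\ln\Big(1+\frac{\varphi(v)}{\varphi(u)}\Big)\,du\,dv,\qquad c=\frac8{\gamma^2}.$$

Numerical integration gives $\gamma\approx3.07$ and $c\approx0.85$. The proofs do not use these values.

Fix $\varepsilon>0$ and let $m$ be sufficiently large in terms of $\varepsilon$. We prove that (1) holds whenever $1\le k\le(1-\varepsilon)c\ln^2m$ (Theorem IV.6). We then prove that it fails for every $k\ge(1+\varepsilon)c\ln^2m$, with no upper limit on $k$ (Theorem V.5). The counterexample is $0^a10^b$ with $|a-b|\le1$. Both ways of merging two adjacent runs of this string raise its entropy, so no other rule for choosing the pair of runs can pass the threshold. For $k=\Theta(m)$ the example attains the largest possible increase up to $O(1)$ (Corollary V.5.1).

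The threshold comes from two competing effects, each caused by an event of probability about $p=k/(2m)$ per position. Absorbing the isolated 1 into a long run lowers the entropy by about $p\ln m$. On the other hand, while that 1 is isolated, any extra 1 of the supersequence within distance about $\sqrt k$ can take its place in an embedding. This ambiguity is worth $\gamma p\sqrt{k/8}$, and the merge destroys it. The two amounts agree at $k=c\ln^2m$. The work in the positive direction is to show that no other string fails earlier.

Finally, it matters that $g$ acts at an end of the string. For every fixed $k\ge3$ and all large $a$, merging the two middle runs of $0^a101^a$ raises the entropy (Theorem VI.1).

### B. Structure

Section II discusses earlier work. Section III sets up the model and expresses the effect of a merge through the uncertainty of a single position. Sections IV and V treat the two sides of the threshold, and Section VI treats interior runs. Section VII lists open questions. Two estimates of mutual information are proved in the appendices.

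## II. Related Work

The transformation $g$ and inequality (1) for $k\le2$ come from [3]. We also borrow two of that paper's tools: initial embeddings, and the grouping of supersequences by Hamming weight.

Singhvi, Sabary, Bar-Lev and Yaakobi [4] determined the extremal strings for one deletion over any alphabet. For two binary deletions they corrected the enumeration of [3] to account for alternating segments, and confirmed the minimizers. Ma and Zhang [5] proved that the alternating strings are the maximizers for two deletions, and checked the same for three deletions up to length twelve. These works rest on exact lists of embedding weights, which we avoid. The role of alternating segments in the formulas of [4] underlies our example in Section VI.

For fixed $m$ and $n\to\infty$, Atashpendar, Mestel, Roscoe and Ryan [6] proved the minimization conjecture using the hidden word statistics of Flajolet, Szpankowski and Vallée [7]. In that limit, entropies can be compared through an autocorrelation coefficient, but the argument does not say how large $n$ must be. We know of no earlier proof of (1) for any $k\ge3$ and all large $m$, and of no published counterexample to it.

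Bounding entropies by revealing alignment information and applying the chain rule is standard in the study of deletion channel capacity; see Fertonani and Duman [8] and Kanoria and Montanari [9]. We apply this idea to individual strings, with errors that are uniform in the string.

## III. Framework

*a) Notation.* Logarithms are natural, $h$ is the binary entropy function, and $D$ is relative entropy. Throughout, $k\ge1$, $n=m+k$, and

$$\rho=\frac mn,\qquad q=\frac k{2n},\qquad p=\frac k{2(m+1)},\qquad \nu=\sqrt{k/8},\qquad \Lambda=\ln m.$$

Note that $q=(1-\rho)/2$ and $\rho p\le q\le p$. We also write

$$\Phi(u,v)=(u+v)\ln(u+v)-u\ln u-v\ln v,\qquad \psi(u,v)=\ln\Big(1+\frac{\varphi(v)}{\varphi(u)}\Big).$$

*b) Masks and Entropy.* A mask is a set $\pi=\{\pi_1<\dots<\pi_m\}\subseteq[n]$, and $\omega_x(y)$ counts the masks with $y_\pi=x$. Choose $\pi$ uniformly, set $Y_\pi=x$, and fill the other positions with independent uniform bits. Then

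$$\Pr(Y=y)=\frac{\omega_x(y)}{2^k\binom nm},$$

so $H_n(x)=H(Y)$. Given $Y$, the mask is uniform among the embeddings of $x$. We call the positions in $\pi$ *kept* and the others *inserted*. Reversing or complementing $x$ preserves $H_n(x)$.

*c) Gaps and Slots.* Put $\pi_0=0$ and $\pi_{m+1}=n+1$. For $0\le i\le m$, *gap* $i$ consists of the positions strictly between $\pi_i$ and $\pi_{i+1}$.

Suppose that $r$ identical objects are placed in $s$ bins, all occupancy vectors $(G_i)$ being equally likely. Then, for $i\ne j$,

$$\mathbb EG_i=\frac rs,\qquad \mathbb EG_iG_j=\frac{r(r-1)}{s(s+1)},\qquad \mathbb EG_i(G_i-1)=\frac{2r(r-1)}{s(s+1)}. \tag{2}$$

Hence the total in a fraction $\theta$ of the bins has variance

$$r\theta(1-\theta)\frac{s+r}{s+1}. \tag{3}$$

This model describes the inserted bits in the gaps. It also describes the inserted bits of either value, given their number.

Let $K$ be the number of inserted zeros, which is determined by the Hamming weight of $Y$. The *skeleton* is the interleaving of the kept bits with the inserted zeros. Given the skeleton, the $k-K$ inserted ones follow the same model in its $m+K+1$ *slots*.

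In particular, each gap holds on average $p$ inserted zeros and $p$ inserted ones. For sets $A,B$ of gaps, the expected number of ordered pairs of distinct inserted bits, the first in $A$ and the second in $B$, is at most

$$8p^2|A||B|. \tag{4}$$

*d) Offsets.* Identify $0$ with $n+1$ and regard it as one more kept position on a cycle. The gap lengths are exchangeable. So for fixed $i$, the offsets of the inserted positions from $\pi_i$ form a uniform $k$-subset of the $n$ nonzero offsets. A given offset is therefore kept with probability $\rho$. Any $s$ given offsets hold inserted bits of prescribed values with probability at most $q^s$.

*e) Bounds on Conditional Entropy.* For any conditional distribution $Q$,

$$H(U\mid V)\le\mathbb E[-\ln Q(U\mid V)]. \tag{5}$$

We also use the following form of Fano's inequality [10]. Suppose that $U$ takes at most $k+1$ values and is determined by $Y$ whenever $Y\notin\mathcal A$, where $\Pr(Y\in\mathcal A)\le\alpha$. If some estimator of $U$ from $Y$ errs with probability at most $\eta\le\alpha$, then

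$$H(U\mid Y)\le\eta\ln(ek\alpha/\eta). \tag{6}$$

To see this, apply Fano's inequality conditionally on $Y\in\mathcal A$, use $h(t)\le t\ln(e/t)$, and note that the right side of (6) increases with $\eta$.

*f) Merges.* If $x_i\ne x_{i+1}$, the *merge at $i$* complements the first $i$ bits of $x$. It joins two adjacent runs and preserves all other run lengths. Thus $g$ is the merge at the end of the first run.

**Lemma III.1.** Let $x'$ be the merge of $x$ at $i$, and let $Y,Y'$ be their random supersequences. For $T=\pi_i$, and also for $T=\pi_{i+1}$,

$$H_n(x)-H_n(x')=H(T\mid Y')-H(T\mid Y)=I(T;Y)-I(T;Y').$$

*Proof.* We can generate $Y'$ from $Y$, with the same mask, by complementing positions $1,\dots,\pi_i$. We can equally well complement positions $1,\dots,\pi_{i+1}-1$. The appropriate choice gives a bijection between $(Y,T)$ and $(Y',T)$. So $H(Y,T)=H(Y',T)$, and the chain rule gives the claim. ∎

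## IV. Entropy Reduction Below the Threshold

In this section $m\to\infty$ and $1\le k\le c\Lambda^2$. All asymptotic estimates are uniform in $k$ and $x$. After complementing if necessary, we have

$$x=0^a1z,\qquad x'=g(x)=1^{a+1}z,$$

where $a\ge1$ and $z$ is arbitrary. We bound the uncertainty of a position from below for $x'$ and from above for $x$.

### A. Uncertainty Inside the Merged Run

**Lemma IV.1.** If $a\le m/\Lambda^6$, then $H(\pi_a\mid Y')\ge(1-o(1))\,p\,\Phi(a,2)$. If $a>m/\Lambda^6$, then

$$H(\pi_a\mid Y')\ge(2-o(1))p\Lambda,\qquad H(\pi_{a+1}\mid Y')\ge(1-o(1))p\Lambda.$$

*Proof.* Condition on $Y'$ and $\pi_{a+2}$. This fixes the number $R$ of inserted ones in gaps $0,\dots,a+1$. The first $a+1$ kept positions form a uniform subset of the $a+1+R$ ones before $\pi_{a+2}$.

Let $s\in\{1,2\}$ and $\theta=s/(a+2)$. The value of $\pi_{a+2-s}$ tells us whether the last $s$ of these gaps contain an inserted one. By (2), the probability $P_R$ of this event satisfies

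$$R\theta(1-R\theta)\le P_R\le R\theta,\qquad P_1=\theta.$$

We have $H(\pi_{a+2-s}\mid Y')\ge\mathbb Eh(P_R)$ and $\mathbb ER=(a+2)p$.

If $a\le m/\Lambda^6$, then $(a+2)p=o(1)$, and (4) gives

$$\Pr(R=1)\ge\mathbb ER-\mathbb ER(R-1)=(1-o(1))(a+2)p.$$

The first claim follows with $s=2$, since $(a+2)h(2/(a+2))=\Phi(a,2)$.

If $a>m/\Lambda^6$, then $k\theta\le m^{-1+o(1)}$. Hence $h(P_R)\ge P_R\ln(1/(k\theta))\ge(1-o(1))R\theta\Lambda$. Taking expectations gives the other two claims. ∎

### B. Locating the End of the First Run

Let $C$ be the first position after $\pi_a$ at which $Y$ has a 1. Since $\pi_a<C\le\pi_{a+1}$, it lies in the window $W=[a+1,a+k+1]$.

**Lemma IV.2.** $H(\pi_a\mid Y)\le p\,\Phi(a,1)+H(C\mid Y)$.

*Proof.* It suffices to bound $H(V\mid Y,C)$, where $V=C-\pi_a-1$. Let $a+R$ be the number of zeros before $C$, so that $R$ is a function of $(Y,C)$. Here $R$ counts inserted zeros lying in gaps $0,\dots,a$, and $V$ counts inserted zeros lying in gap $a$. Thus $V\le R$, $\mathbb ER\le(a+1)p$ and $\mathbb EV\le p$.

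Apply (5) with

$$Q(v\mid R)=\binom{a-1+R-v}{a-1}\Big/\binom{a+R}{a},\qquad0\le v\le R.$$

We have $Q(0\mid R)=a/(a+R)$ and $Q(v\mid R)/Q(v-1\mid R)\ge1/a$. Therefore

$$-\ln Q(V\mid R)\le R\ln(1+1/a)+V\ln a.$$

The expectation is at most $p[(a+1)\ln(1+1/a)+\ln a]=p\,\Phi(a,1)$. ∎

When the first run is not too long, the initial embedding locates $C$ accurately enough.

**Lemma IV.3.** If $a\le m/\Lambda^6$, then $H(C\mid Y)=o(p)$.

*Proof.* Estimate $C$ by the first 1 after the $a$-th zero of $Y$. If this is wrong, an inserted 1 lies between that zero and $\pi_a$. Its position exceeds $a$, so it belongs to one of the last $k$ gaps before $\pi_a$. There must also be an inserted zero in gaps $0,\dots,a-1$.

By (4), the error probability is at most $8kap^2$. Now (6) with $\alpha=1$ gives $H(C\mid Y)=O(kap^2\Lambda)=O(p/\Lambda)$. ∎

For long first runs we distinguish two cases. Call the first 1 of $x$ *isolated* if $x$ has no further 1 at distance at most $k$ from it.

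**Lemma IV.4.** If the first 1 is not isolated, then $H(C\mid Y)=O(p\ln(k+1))$.

*Proof.* We show that (6) applies with $\eta=3p$ and $\alpha=8k^2p$.

*The estimator.* Let the second 1 of $x$ have index $a+1+d$, where $1\le d\le k$. The window $W'=[a+1,a+d+k+1]$ contains $\pi_{a+1}$ and $\pi_{a+1+d}$. Let $t_1<t_2<\cdots$ be the positions of the ones of $Y$ in $W'$. Output $t_1$ if $t_2-t_1\in\{d,d+1\}$, or if $t_3$ exists and $t_3-t_1=d+1$. Otherwise output $t_2$.

Except with probability $O(k^2p^2)=o(p)$, the window $W'$ has at most one inserted position. There are then three cases.

- No inserted 1 in $W'$ precedes $\pi_{a+1+d}$. Then $C=t_1$ and $t_2-t_1\in\{d,d+1\}$, so the output is correct.
- An inserted 1 lies between $\pi_a$ and $\pi_{a+1+d}$. Then $C=t_1$ and $t_3-t_1=d+1$, so the output is correct.
- An inserted 1 in $W'$ precedes $\pi_a$. Then $C=t_2=\pi_{a+1}$ and $t_3-t_1\ge d+2$. The output is wrong only if this 1 has offset $-d$ or $-d-1$ from $\pi_{a+1}$.

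The error probability is thus at most $2q+o(p)\le3p$.

*The ambiguous strings.* Let $\mathcal A$ be the set of strings with two embeddings of $x$ that give different values of $C$. The probability that $W$ contains an inserted position is at most $2(k+1)p\le4k^2p$. Suppose that it contains none and that $Y\in\mathcal A$.

Then $C=\pi_{a+1}$ is the first 1 in $W$. Some other embedding $\pi'$ gives a larger value of $C$, which forces $\pi'_a>\pi_{a+1}$. We may therefore choose the largest $i<m$ such that

$$x_i\ne x_{i+1}\quad\text{and}\quad\pi'_i>\pi_{i+1}.$$

Let $x_{i+1}\cdots x_r$ be the next run. We have $\pi'_r<\pi_{r+1}$. This is trivial if $r=m$, and otherwise follows from the maximality of $i$ and from $x_r\ne x_{r+1}$. Hence

$$\pi_{i+1}<\pi'_i<\pi'_{i+1}<\dots<\pi'_r<\pi_{r+1}.$$

The open interval $(\pi_{i+1},\pi_{r+1})$ contains just $r-i-1$ positions of $\pi$, and they all carry the symbol $x_{i+1}$. So $\pi'_i$ is inserted, and so is at least one of $\pi'_{i+1},\dots,\pi'_r$. Both lie in gaps $i+1,\dots,r$. Since $\pi'_i\le i+k$, the former lies in one of the first $k$ of these gaps.

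By (4), this has probability at most $8p^2k(r-i)$ for a given run. Summing over the runs gives at most $8p^2km\le4k^2p$. Thus $\Pr(Y\in\mathcal A)\le8k^2p$. ∎

### C. The Case of an Isolated One

**Lemma IV.5.** If the first 1 is isolated, then $H(\pi_{a+1}\mid Y)\le\gamma p\nu+o(p\Lambda)$.

*Proof.* Put $T=\pi_{a+1}$. Let $a+J(t)$ be the number of zeros of $Y$ before position $t$, so that $J=J(T)$ counts the inserted zeros in gaps $0,\dots,a$. Set

$$\theta=\frac{a+1}{m+1},\qquad Z=\frac{J-\theta K}{\nu}.$$

Let $Q(t\mid Y)$ be proportional to $\varphi((J(t)-\theta K)/\nu)$ on the positions $t\in W$ with $Y_t=1$. All these positions except $T$ are inserted. By the subadditivity of $v\mapsto\ln(1+v)$,

$$-\ln Q(T\mid Y)\le\sum_{t\in W\setminus\{T\},\ Y_t=1}\psi\Big(Z,\,Z+\frac{J(t)-J}{\nu}\Big).$$

Condition on the skeleton, which determines $K$ and $J$. The ones in this sum precede the second kept 1, if there is one. Among the slots in that range, each value of $J(t)$ occurs at most once, except that $J$ occurs twice. Each slot holds on average at most $p\xi$ inserted ones, where $\xi=2(k-K)/k\le2$.

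Put $\Psi(u)=\int\psi(u,v)\,dv$. This function is continuous, even, increasing in $|u|$, and $O(1+|u|^3)$. Since $\psi(u,\cdot)$ is unimodal with maximum at most $\ln2+u^2/2$, comparing the sum with the integral and using (5) gives

$$H(T\mid Y)\le p\,\mathbb E\big[\xi\,(\nu\Psi(Z)+2+Z^2)\big]. \tag{7}$$

Label the inserted bits in random order. Their gaps are within total variation distance $O(k^2/m)$ of independent uniform gaps. Indeed, in both models the gaps are distinct with probability $1-O(k^2/m)$, and are then uniform among distinct tuples. Since $|Z|\le\sqrt{8k}$, passing to the independent model changes the expectation in (7) by $o(1)$.

In that model, $J-\theta K$ is a sum of $k$ independent centred variables, each bounded by 1 and of variance $\theta(1-\theta)/2\le1/8$. Hence $\mathbb EZ^4=O(1)$.

By passing to subsequences, it suffices to treat two cases. If $k$ is bounded, then (7) is $O(p)$. If $k\to\infty$ and $\theta$ converges, then $\xi\to1$ in probability and $Z$ tends in law to a centred normal variable of variance at most 1. Uniform integrability and the monotonicity of $\Psi$ give

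$$\limsup\mathbb E[\xi\Psi(Z)]\le\int\varphi(u)\Psi(u)\,du=\gamma.$$

As $\nu=O(\Lambda)$, the lemma follows. ∎

### D. Monotonicity of the Transformation

**Theorem IV.6.** For every $\varepsilon\in(0,1)$ there is $m_0$ with the following property. If $m\ge m_0$ and $1\le k\le(1-\varepsilon)c\ln^2m$, then $H_{m+k}(g(x))<H_{m+k}(x)$ for every non-constant $x\in\{0,1\}^m$.

*Proof.* Put $\Delta=H_n(x)-H_n(g(x))$. We apply Lemmas III.1 and IV.1 in three cases.

Suppose first that $a\le m/\Lambda^6$. With $T=\pi_a$, Lemmas IV.2 and IV.3 give

$$\Delta\ge p\big[(1-o(1))\Phi(a,2)-\Phi(a,1)-o(1)\big].$$

The ratio $\Phi(a,1)/\Phi(a,2)$ is less than 1 for every $a$ and tends to $1/2$, so its supremum is less than 1. Also $\Phi(a,2)>1$. Hence $\Delta>0$.

Suppose next that $a>m/\Lambda^6$ and that the first 1 is not isolated. Take $T=\pi_a$ and note that $\Phi(a,1)\le\Lambda+1$. Lemmas IV.2 and IV.4 give

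$$\Delta\ge(2-o(1))p\Lambda-p(\Lambda+1)-O(p\ln\Lambda)>0.$$

Finally, suppose that $a>m/\Lambda^6$ and that the first 1 is isolated. Take $T=\pi_{a+1}$. The bound on $k$ says that $\gamma\nu\le\sqrt{1-\varepsilon}\,\Lambda$, so Lemma IV.5 gives

$$\Delta\ge\big(1-\sqrt{1-\varepsilon}-o(1)\big)p\Lambda>0.\qquad∎$$

**Remark IV.1.** Iterating $g$ as in [3] shows that, throughout the range of Theorem IV.6, the constant strings are the only minimizers of $H_n$.

## V. Entropy Increase Above the Threshold

In this section and in the appendices, $m\ge3$ and

$$x=0^a10^b,\qquad x'=g(x)=1^{a+1}0^b,\qquad a+b+1=m,\qquad|a-b|\le1,\qquad T=\pi_{a+1}.$$

By Lemma III.1, we must show that $T$ is harder to locate from $Y$ than from $Y'$.

For $0\le j\le r$, put

$$f_r(j)=\binom{a+j}{a}\binom{b+r-j}{b}\Big/\binom{m+r}{m},$$

and let $f_r(j)=0$ otherwise. The variable $T-a-1$ has the log-concave law $f_k$, whose variance is $\Theta(kn/m)$ by (3). A log-concave law on the integers with variance $v>0$ has all its probabilities at most $v^{-1/2}$ [11]. Therefore

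$$\max_t\Pr(T=t)=O\big(\sqrt{m/(kn)}\big). \tag{8}$$

### A. Locating the Boundary Between Two Runs

**Lemma V.1.** For all $k$, we have $H(T\mid Y')\le q\ln(1/q)+20q/\rho^2$.

*Proof.* Put $S_t=\sum_{j\le t}(2Y'_j-1)$ and $\lambda=(1-q)/q>1$. Apply (5) with $Q(t\mid Y')$ proportional to $\lambda^{S_t}$ on $[n]$. This gives

$$H(T\mid Y')\le\sum_{d\ne0}\mathbb E\ln\big(1+\lambda^{S_{T+d}-S_T}\big),$$

where a logarithm is read as zero if $T+d\notin[n]$.

Since $Y'_T=1$, the term $d=-1$ equals $-\ln(1-q)\le2q$. The term $d=1$ is at most $q\ln(1/q)+2q$.

For $|d|\ge2$ we have $S_{T+d}-S_T=2N-|d|$. Here $N$ counts inserted ones if $d>0$, and inserted zeros if $d<0$, among at most $|d|$ fixed offsets from $T$. Expanding $\lambda^N$ as a product over these offsets gives

$$\mathbb E\lambda^{N-|d|/2}\le\lambda^{-|d|/2}\big(1+q(\lambda-1)\big)^{|d|}=\beta^{|d|},\qquad\beta^2=4q(1-q)=1-\rho^2.$$

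Since $\ln(1+v)\le\sqrt v$, these terms total at most $2\beta^2/(1-\beta)\le16q/\rho^2$. ∎

### B. Competing Positions for the Central One

**Lemma V.2.** Suppose that $m,k\to\infty$ and $p\nu\to\tau<\infty$. Then $\liminf H(T\mid Y)/(p\nu)$ is positive, and it is at least $\gamma$ if $\tau=0$.

*Proof.* The hypothesis implies $k=O(m^{2/3})$. Define $J(t)$ and $J=J(T)$ as in Lemma IV.5. Given $K$, the law of $J$ is $f_K$. If $Y_t=1$, the number of embeddings that place the central 1 at $t$ is proportional to $f_K(J(t))$. Hence

$$H(T\mid Y)=\mathbb E\ln\Big(1+\sum_{t\ne T,\ Y_t=1}\frac{f_K(J(t))}{f_K(J)}\Big). \tag{9}$$

Restrict to the event $|K-k/2|\le k^{2/3}$, whose probability tends to 1. Put $u_j=(j-K/2)/\nu$. For bounded $u_j$,

$$\ln\frac{f_K(j+1)}{f_K(j)}=\ln\frac{K-j}{j+1}+\ln\frac{a+j+1}{b+K-j}=-\frac{4(j-K/2)}K+O\Big(\frac1k+\frac\nu m\Big).$$

Summing over $O(\nu)$ steps shows that $f_K(j)/f_K(i)\sim\varphi(u_j)/\varphi(u_i)$ for bounded $u_i,u_j$. The law $f_K$ has mean $K/2+o(1)$ and, by (3), variance $(1+o(1))\nu^2$. Chebyshev's inequality then fixes the normalization, so $f_K(j)\sim\varphi(u_j)/\nu$ uniformly for bounded $u_j$.

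Fix $M>0$ with $2M\tau<1$, and condition on a skeleton with $|u_J|\le M$. Each $j\ne J$ with $|u_j|\le M$ corresponds to exactly one slot, and there are $s\le2M\nu$ such slots. Put $\tilde p=(k-K)/(m+K+1)\sim p$. By (2), the probability that slot $j$ is the only occupied one among them is at least

$$\mathbb EG_j-\mathbb EG_j(G_j-1)-\sum_{i\ne j}\mathbb EG_iG_j\ge\tilde p\big(1-(s+1)\tilde p\big)\ge(1-2M\tau-o(1))p.$$

These events are disjoint, and on the $j$-th of them the logarithm in (9) is at least $\psi(u_J,u_j)-o(1)$. Summing over $j$ and averaging over $J$ gives a Riemann sum, so

$$\liminf\frac{H(T\mid Y)}{p\nu}\ge(1-2M\tau)\iint_{[-M,M]^2}\varphi(u)\psi(u,v)\,du\,dv>0.$$

If $\tau=0$, let $M\to\infty$. ∎

### C. Many Deletions

For larger $k$ we compare mutual informations. The next two lemmas are proved in Appendices A and B.

**Lemma V.3.** For all $k$, we have $I(T;Y)\le\ln(1/q)+3\rho$.

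**Lemma V.4.** If $m\to\infty$ and $\rho\to0$, then $I(T;Y')\ge\ln2+(5-o(1))\rho$.

Lemma V.3 and (8) imply

$$H(T\mid Y)=H(T)-I(T;Y)\ge\ln(q\nu)-O(1). \tag{10}$$

**Theorem V.5.** For every $\varepsilon>0$ there is $m_0$ with the following property. Let $m\ge m_0$ and $k\ge(1+\varepsilon)c\ln^2m$, and let $x=0^a10^b$ have length $m$ with $|a-b|\le1$. Then both merges of $x$ have larger entropy than $x$. In particular, $H_{m+k}(g(x))>H_{m+k}(x)$.

*Proof.* The second merge of $x$ is $1^a0^{b+1}$, which is the reversed complement of $g(0^b10^a)$. It therefore suffices to treat $g$.

Suppose that the claim fails along a sequence with $m\to\infty$. Pass to a subsequence on which $p\nu\to\tau\in[0,\infty]$ and $\rho\to\rho_0\in[0,1]$. In each case we obtain a contradiction from Lemma III.1.

*Case $\tau<\infty$.* Here $\rho\to1$ and $q\sim p$, so Lemma V.1 gives $H(T\mid Y')\le(1+o(1))p\Lambda$. If $\tau=0$, Lemma V.2 gives

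$$H(T\mid Y)\ge(\gamma-o(1))p\nu\ge\big(\sqrt{1+\varepsilon}-o(1)\big)p\Lambda.$$

If $\tau>0$, the same lemma bounds $H(T\mid Y)$ away from zero, while $p\Lambda\to0$.

*Case $\tau=\infty$ and $\rho_0>0$.* Lemma V.1 gives $H(T\mid Y')=O(1)$. Since $q\ge\rho p$, inequality (10) gives $H(T\mid Y)\to\infty$.

*Case $\rho_0=0$.* Since $q=(1-\rho)/2$, Lemma V.3 gives $I(T;Y)\le\ln2+(4+o(1))\rho$. By Lemma V.4, this is eventually less than $I(T;Y')$. ∎

**Corollary V.5.1.** If $k=\Theta(m)$, then the string $x$ of Theorem V.5 satisfies

$$H_n(g(x))-H_n(x)=\tfrac12\ln m+O(1).$$

In this range, no merge of any string of length $m$ raises the entropy by more than $\frac12\ln m+O(1)$.

*Proof.* The lower bound follows from Lemma V.1 and (10). By Lemma III.1, a merge at $i$ raises the entropy by at most $H(\pi_i)$. By (3), $\pi_i$ has variance $O(m)$. An integer-valued variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+1/12))$ [10]. ∎

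## VI. Merging Interior Runs

Theorem IV.6 does not extend to arbitrary merges, even for three deletions.

**Theorem VI.1.** For every fixed $k\ge3$ and all sufficiently large $a$, with $n=2a+2+k$,

$$H_n(1^a001^a)>H_n(0^a101^a).$$

*Proof.* The string $x'=1^a001^a$ is the merge of $x=0^a101^a$ at $a+1$. We apply Lemma III.1 with $T=\pi_{a+1}$.

*Upper bound for $x'$.* The window $[a+1,a+k+2]$ contains both kept zeros. Except with probability $O(m^{-2})$, it has at most one inserted position. In that case $T$ can be read from $Y'$ unless the window contains $000$. Indeed, if there are two zeros, $T$ is the first. If there are three that are not consecutive, $T$ is the first of the adjacent pair.

A block $000$ arises from an inserted zero at offset $-1$, $1$ or $2$ from $T$. Assign probability $2/3$ to its first position and $1/3$ to its second. Mix the resulting rule with weight $m^{-2}$ of the uniform law on the window. Then (5) gives

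$$H(T\mid Y')\le p\big(\ln3+2\ln\tfrac32+o(1)\big)=p\big(\ln\tfrac{27}4+o(1)\big).$$

*Lower bound for $x$.* Let $N(t)$ count the embeddings of $x$ in $Y$ that place $x_{a+1}$ at $t$. Then

$$H(T\mid Y)=\mathbb E\ln\frac{\sum_tN(t)}{N(T)}.$$

We consider four disjoint events. In each, exactly one inserted bit lies within distance $k+4$ of $T$, and it has a prescribed value and offset. Each event has probability $(1+o(1))p$.

Among the other $k-1$ inserted bits, let $J$ count the zeros before $T$ and $J'$ the ones after $T$. Given any of the four events, $(J,J')$ tends in law to the counts of two outcomes of probability $1/4$ in $k-1$ independent trials.

- *A 1 at offset $-1$, or a 1 at offset $1$.* The two adjacent ones have equal values of $N$, since $x_a=x_{a+2}=0$. On each of these two events the logarithm is at least $\ln2$.

- *A 1 at offset $-2$.* Here
$$N(T)=\binom{a+J}a\binom{a+J'}a,\qquad N(T-2)\ge\binom{a+J-1}a\binom{a+J'+1}a.$$
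So $N(T-2)/N(T)\ge J/(J'+1)-o(1)$.

- *A 0 at offset $3$.* Here
$$N(T)=\binom{a+J}a\left[\binom{a+J'}a+\binom{a+J'-1}a\right],\qquad N(T+2)=\binom{a+J+1}a\binom{a+J'-1}a.$$
So $N(T+2)/N(T)=J'/(J+1)+o(1)$.

The exact counts use the fact that $x_{a+2}$ cannot be placed beyond $T+k+1$. Put $S=J+J'$. By the symmetry of the limiting law,

$$H(T\mid Y)\ge p\Big(\ln4+2\,\mathbb E\ln\frac{S+1}{J'+1}-o(1)\Big),$$

where $S\sim\mathrm{Bin}(k-1,\frac12)$ and, given $S$, $J'\sim\mathrm{Bin}(S,\frac12)$.

The conditional expectation of the logarithm is $0$ for $S=0$ and $\frac12\ln2$ for $S=1$. For $S=2$ it is $\frac14\ln\frac{27}4>\ln\frac85$. For $S\ge3$, Jensen's inequality bounds it below by $\ln\frac{2(S+1)}{S+2}\ge\ln\frac85$.

The lower bounds $0$, $\frac12\ln2$, $\ln\frac85$ are increasing, and $S$ stochastically dominates $\mathrm{Bin}(2,\frac12)$. The expectation is therefore at least $\frac14\ln2+\frac14\ln\frac85=\frac14\ln\frac{16}5$. Hence

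$$H_n(x')-H_n(x)\ge p\Big(\tfrac12\ln\tfrac{16}5-\ln\tfrac{27}{16}-o(1)\Big).$$

This is positive for large $a$, because $16/5>(27/16)^2$. ∎

## VII. Concluding Remarks

For long binary strings, the monotonicity found in [3] holds up to $(c+o(1))\ln^2m$ deletions and fails from there on. The counterexample limits proofs that merge two adjacent runs at a time. It does not contradict the minimization conjecture itself.

We have not made $m_0(\varepsilon)$ explicit. In particular, we do not determine the least $k$ for which (1) fails at some length $m$. It would also be of interest to find the width of the transition window, and to decide how far the single-deletion Rényi entropy result of [3] extends.

## Appendix A. Proof of Lemma V.3

Let $B_r$ be the law of a bit that equals 0 with probability $(1+r)/2$. Let $P_{a,t}$ be the law of the random supersequence of $0^a$ of length $t$, and put $r=a/t$ and $j=t-a$. Every bit of $P_{a,t}$ has law $B_r$. So for $0\le s<1$,

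$$D(P_{a,t}\|B_s^t)=D(P_{a,t}\|B_r^t)+tD(B_r\|B_s). \tag{11}$$

A string with $a+N$ zeros has likelihood ratio $\prod_{i=1}^a2(N+i)/(j+i)$ with respect to the uniform law $B_0^t$. Under $P_{a,t}$ we have $\mathbb EN=j/2$, so Jensen's inequality gives

$$D(P_{a,t}\|B_0^t)\le\sum_{i=1}^a\ln\frac{j+2i}{j+i}\le r+\int_0^a\ln\frac{j+2v}{j+v}\,dv=r+tD(B_r\|B_0).$$

The second inequality holds because the integrand is nondecreasing with values in $[0,\ln(1+r)]$.

By (11) with $s=0$, we have $D(P_{a,t}\|B_r^t)\le r$. Now use (11) with $s=\rho$, and bound $D(B_r\|B_\rho)$ by the chi-squared divergence. This gives

$$D(P_{a,t}\|B_\rho^t)\le r+\frac{t(r-\rho)^2}{1-\rho^2}. \tag{12}$$

Given $T$, we have $Y_T=1$, and the parts of $Y$ on the two sides of $T$ are independent with laws $P_{a,T-1}$ and $P_{b,n-T}$. Since $B_\rho(1)=q$,

$$I(T;Y)\le\mathbb ED(P_{Y\mid T}\|B_\rho^n)=\ln\frac1q+\mathbb ED(P_{a,T-1}\|B_\rho^{T-1})+\mathbb ED(P_{b,n-T}\|B_\rho^{n-T}).$$

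On the left of $T$, the ratio $r=a/(T-1)$ is the conditional probability that $T-1$ is kept. Hence $\mathbb Er=\rho$ by Section III(d), and

$$\mathbb E[(T-1)(r-\rho)^2]=\rho^2\,\mathbb E(T-1)-a\rho.$$

The same holds on the right, with $b$ and $n-T$. The two expressions add up to $\rho^2(n-1)-\rho(m-1)=\rho(1-\rho)$. By (12),

$$I(T;Y)\le\ln\frac1q+2\rho+\frac\rho{1+\rho}\le\ln\frac1q+3\rho.\qquad∎$$

## Appendix B. Proof of Lemma V.4

Let $L=\lceil6/\rho\rceil$, so that $L\rho\to6$ and $L=o(n)$. For $L<t\le n-L$, put

$$X_t=\sum_{j=1}^L\big[(2Y'_{t-j}-1)-(2Y'_{t+j}-1)\big],$$

and put $X_t=0$ for all other $t$. Define $U_t=2Y'_t(1+\tanh\rho X_t)$. Let $\tilde T$ have the law of $T$ and be independent of everything else. The variational inequality for relative entropy gives

$$I(T;Y')\ge\mathbb E\ln U_T-\ln\mathbb EU_{\tilde T}. \tag{13}$$

*The first term.* Let $N$ count the kept positions at cyclic offsets $\pm1,\dots,\pm L$ from $T$. It is hypergeometric, with $\mathbb EN=2L\rho\to12$ and $\mathbb EN^2=O(1)$.

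If $L<T\le n-L$, then given the mask, $X_T$ equals $N$ plus a sum of $2L-N$ independent uniform signs. Otherwise $X_T=0$ and $N\ge\min(a,b)$. Therefore

$$\mathbb EX_T\ge\mathbb EN-\frac{\mathbb EN^2}{\min(a,b)}=12-o(1),\qquad\mathbb EX_T^2\le2L+O(1).$$

We have $Y'_T=1$ and $\ln(1+\tanh v)=v-\ln\cosh v\ge v-v^2/2$. Hence

$$\mathbb E\ln U_T\ge\ln2+(6-o(1))\rho.$$

*The second term.* Every fixed position is kept with probability $\rho$, so $2\,\mathbb EY'_{\tilde T}\le1+\rho$. It remains to bound $\mathbb E[Y'_{\tilde T}\tanh\rho X_{\tilde T}]$. Condition on $T$ and on $\tilde T=t$, where we may assume $L<t\le n-L$.

If $|t-T|>L$, the window $[t-L,t+L]$ lies on one side of $T$, and its bits are exchangeable. Reflection about $t$ preserves $Y'_t$ and negates $X_t$. The contribution is therefore zero.

If $|t-T|\le L$, condition further on the mask. Let $N'$ count the kept positions within distance $2L$ of $T$, so that $\mathbb EN'\le1+4L\rho=O(1)$. The kept bits contribute at most $N'$ to $X_t$ in absolute value. The contribution of the inserted bits is symmetric and independent of $Y'_t$. As $\tanh$ is odd and 1-Lipschitz, the conditional expectation is at most $\rho N'$.

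For every mask, (8) gives

$$\Pr(|\tilde T-T|\le L\mid\pi)=O(L\sqrt m/n)=O(m^{-1/2}).$$

Thus $\mathbb EU_{\tilde T}\le1+\rho+O(\rho/\sqrt m)$. Substituting both estimates into (13) proves the lemma. ∎
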